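# One Exponent for Almost Every Trade-Off: Scaling Laws for Analytic Loss-Fairness Pareto Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A claimant who challenges an AI model under anti-discrimination law may have to show that a less discriminatory alternative (LDA) exists without having the means to train one. Cen et al. propose measuring the loss-fairness Pareto frontier on small models and extrapolating it with a scaling law. This requires different points of the frontier to scale alike. They obtain that property from an assumption and ask when the assumption holds.

In this work, we show that at the level of rates it is nearly automatic. Suppose that the trade-off is analytic, a regularity condition on the objectives, and that trained networks may be combined through a small output layer. Then, for every data distribution, a law $O(N^{-\alpha}+D^{-\beta})$ for the excess over the Bayes optimum holds either at every fairness weight or only on an analytic set of measure zero. For laws in the model size $N$, we characterize the sets that occur. For cross-entropy and demographic parity, at weights below the smaller group's population share, all weights but at most one have the same exponent. It is the smaller of the exponents for predicting the label and for predicting the protected attribute in a weighted squared error. Both the exception and the threshold are sharp. Finally, if the best loss follows a power law in $N$ and the task is nondegenerate, we give an asymptotically exact closed form for the frontier near its loss-minimizing end, and hence for the margin of the best LDA.

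## 1 Introduction

In a US disparate impact case, the last step usually falls to the claimant, who must show that the defendant could have met its goals with a less discriminatory practice. When the practice is a large model, the claimant can rarely afford to train a competitor and is rarely given the original.

Cen et al. [1] recast this step as locating the **loss-fairness Pareto frontier (PF)** at the defendant's scale. They propose fitting the PF on small models and then shifting it downward according to an ordinary scaling law in the model size $N$ and the dataset size $D$. Their derivation uses a particular data generating process. It also assumes that a trained model's excess loss is the same for every tilt of the training distribution, and therefore at every point of the PF. They list other metrics, other distributions and the validity of this assumption as open problems.

The assumption carries the method, and it is not clear why it should be even roughly true. Each point of the PF has its own optimal classifier and so poses its own learning problem. One might expect the exponent to drift as fairness receives more weight. In that case a law measured at one point would say nothing about another.

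We show that for analytic trade-offs such drift is impossible. We call this phenomenon **rigidity**. It requires no smoothness of the data and no bound on the input dimension.

### 1.1 Contributions

We index the PF by the weight on fairness, which we call the *price*. Our models are feed-forward networks of arbitrary architecture with ReLU and step units. Statements involving $D$ assume that trained networks can be combined (Assumption 1).

1. **Rigidity (Theorem 1).** For any analytic trade-off and any distribution, the excess at most prices bounds the excess at all prices, up to constant factors and a negligible term. A scaling law therefore holds everywhere or on a null analytic set. For laws in $N$, we determine exactly which sets are possible.
2. **The exponent (Theorem 2, Proposition 2).** For cross-entropy and demographic parity, with prices below the smaller group's share or with noisy labels, there is at most one exceptional price. The common exponent is the smaller of a label exponent and an attribute exponent. The exception can be price zero, where ordinary scaling laws are measured. Above the threshold, rigidity can fail.
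3. **A closed form (Theorem 3).** If the best loss follows a power law in $N$ and the task is nondegenerate, then near its loss-minimizing end the PF is asymptotically a fixed parabola plus that power law. The one additional constant needed for the LDA margin can be estimated with two small models.

## 2 Less Discriminatory Alternatives and Their Relation to Scaling Exponents

### 2.1 Prices and exponents

An LDA is a model with no higher loss and a smaller fairness gap than the contested model. In practice one looks for it by minimizing loss plus $\lambda$ times the gap, for several prices $\lambda$. At each price, the best value within a budget exceeds the Bayes optimal value by an amount that shrinks as the budget grows. A scaling law describes how fast it shrinks. An error in its exponent compounds with the distance over which one extrapolates.

### 2.2 Example: Why the ordinary scaling law can mislead

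Consider a tool that scores written applications and is not told the applicant's group. Suppose job performance depends on a few credentials, while group membership shows only through many rare turns of phrase.

At price zero the model needs only the credentials, so its excess loss falls quickly. At any positive price, the optimal score also depends on the applicant's probable group, which is slow to learn. An auditor who applies the ordinary exponent to the whole PF is then using the wrong law. Our results say that such a jump can happen at one price only, under the conditions of Theorem 2.

## 3 Formal Problem Statement

### 3.1 Setup

**Loss and fairness.** Let $X\in\mathbb R^n$, $A\in\{0,1\}$ and $Y\in\{0,1\}$ be the features, protected attribute and label, with $\rho=P(A=1)\in(0,1)$. A model sees only $X$. The attribute-aware setting of [1] is the case where $A$ is a coordinate of $X$. Put

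$$\eta(x)=P(Y=1\mid x),\qquad s(x)=\frac{P(A=1\mid x)-\rho}{\rho(1-\rho)},\qquad V(f)=f(1-f).$$

Write $\ell(\eta,f)=-\eta\log f-(1-\eta)\log(1-f)$. A score $f$ has loss $\mathcal L(f)=\mathbb E\,\ell(\eta,f)$ and signed demographic parity gap

$$\Gamma(f)=\mathbb E[f\mid A=1]-\mathbb E[f\mid A=0]=\mathbb E[sf].$$

Let $\phi_\lambda(x)$ minimize $\ell(\eta(x),f)+\lambda s(x)f$ over $f\in[0,1]$, and let $\Delta_\lambda=\Gamma(\phi_\lambda)$. Thus $\phi_0=\eta$. The *regret* of $f$ at price $\lambda$ is the excess of $\mathcal L(f)+\lambda\Gamma(f)$ over its value at $\phi_\lambda$.

**Models.** A *network* is an acyclic graph whose units apply a ReLU, a step or the identity to an affine function of their inputs. Its *size* is its number of weights and biases. A network $g$ gives the score $\sigma(g)$, where $\sigma$ is the sigmoid. The PF at size $N$ is

$$F_N(\Delta)=\inf\{\mathcal L(\sigma(g)):\ \mathrm{size}(g)\le N,\ |\Gamma(\sigma(g))|\le\Delta\}.$$

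We write $F_\infty$ for the same infimum over all measurable scores.

**General trade-offs.** The regret at an input depends on the distribution only through $(\eta(x),s(x))$. Our main result uses only this kind of structure.

A *trade-off* consists of a compact box $\Lambda\subset\mathbb R^k$ of prices with nonempty interior, a compact box $Z\subset\mathbb R^r$ of *types*, and a measurable regret $R_\lambda(z,u)\ge0$ for giving output $u\in\mathbb R^q$ to type $z$. An *instance* is any data distribution together with any measurable type map $z(x)$. The regret of a network $g$ is $\mathbb E\,R_\lambda(z(X),g(X))$.

**Definition 1.** A trade-off is *analytic* if there are a constant $K\ge1$ and a map $\Psi_\lambda(z)\in\mathbb R^q$, real-analytic near $\Lambda\times Z$, satisfying one of the following.

- **(Q)** $R_\lambda(z,u)\ge K^{-1}\min(1,|u-\Psi_\lambda(z)|^2)$ for all $u$. Also $R_\lambda(z,u)\le K|u-\Psi_\lambda(z)|^2$ for $u$ in a compact box $U$ containing $\Psi(\Lambda\times Z)$.
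- **(E)** $q=1$, $\Psi\in[0,\pi/2]$ on $\Lambda\times Z$, and $R_\lambda(z,u)$ is within a factor $K$ of the Bernoulli divergence $\mathrm{KL}(\phi_\lambda\|\sigma(u))$, where $\phi_\lambda=\sin^2\Psi_\lambda(z)$. Also $\phi_\lambda\le K\phi_\mu$ and $1-\phi_\lambda\le K(1-\phi_\mu)$ for all $\lambda,\mu,z$.

Analyticity concerns how the optimal output depends on the price and the type. The type may depend on $x$ arbitrarily. Case (E) allows deterministic labels.

**Proposition 1.** *The following trade-offs are analytic.*

*(a) Cross-entropy plus $\lambda\cdot\mathbb E[w(Y,A)f(X)]$, where $w$ takes values in a compact box $W\subset\mathbb R^k$, provided that either $|\lambda\cdot s|<1$ on $\Lambda\times W$, or $\eta$ is restricted to $[\eta_0,1-\eta_0]$ with $\eta_0>0$.*

*(b) Excess cross-entropy on the tilted distributions of [1], in which $\zeta A$ is subtracted from the log-odds of $Y$ given $(X,A)$, for $\zeta$ in a compact interval.*

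*(c) Any cost that is analytic in the price, the type and the predicted distribution $f$ in an open simplex, convex in $f$, and always has a minimizer there with positive definite Hessian. Here networks output the log-odds of $f$.*

Part (a) includes demographic parity, equal opportunity and equalized odds for scores. Part (c) allows other losses, several classes and penalties that are nonlinear in the score.

### 3.2 Our objective: Relating scaling laws at different prices

Let $\mathcal T(N,D)$ be the training procedures available with $D$ samples that return networks of size at most $N$. We take these sets to increase with $N$. Let $\mathcal E_\lambda(N,D)$ be the infimum of their expected regrets.

**Assumption 1 (Models can be combined).** Running $m\ge0$ procedures from $\mathcal T(N,D)$ on the same sample, and feeding their outputs to a fixed network of size $N'$, is a procedure in $\mathcal T(mN+N',D)$.

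We call the fixed network a *head*. We need the assumption only for the heads built in our proofs, which have polylogarithmic size and use no data.

We write $\mathcal E_\lambda(N)$ for the infimum of regret over all networks of size at most $N$. Assumption 1 is automatic in this case. The *exponent* of a sequence $E(N)$ is $\sup\{\alpha\ge0:E(N)=O(N^{-\alpha})\}$, and $\alpha(\lambda)$ denotes the exponent of $\mathcal E_\lambda(N)$. Our objective is to determine how these quantities can depend on $\lambda$.

## 4 Main Result: Rigidity of Scaling Laws Along the Pareto Frontier

All proofs are in the appendices.

### 4.1 Intermediate result

For two types, put $d_\lambda(z,z')=|\Psi_\lambda(z)-\Psi_\lambda(z')|$. A set $S\subset\Lambda$ *controls* a price $\mu$ if there are $\lambda_1,\dots,\lambda_m\in S$ and $L\ge1$ with

$$d_\mu(z,z')\le L\sum_{i=1}^m d_{\lambda_i}(z,z')\qquad\text{for all }z,z'\in Z.\tag{1}$$

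We call $S$ *saturated* if it contains every price that it controls. These notions depend only on the trade-off.

**Lemma 1 (Merging).** *Suppose an analytic trade-off satisfies (1). For every integer $b\ge2$ there is a head $H$ of size at most $Cb^C$ such that, for all $z$ and $u_1,\dots,u_m$,*

$$R_\mu\big(z,H(u_1,\dots,u_m)\big)\le CL^2\Big(\sum_{i=1}^mR_{\lambda_i}(z,u_i)+2^{-b}\Big).$$

*The constant $C$ depends only on the trade-off and $m$.*

**Interpretation.** Good models at the prices $\lambda_i$ can be merged into a good model at $\mu$ without further training. The inequality holds at each input, so it survives averaging over any distribution and any training randomness. It is linear in the regrets, so it preserves exponents.

### 4.2 Main result: A scaling law holds everywhere or almost nowhere

Write $\varepsilon_N=N^{-\log N}$, which decays faster than every power of $N$.

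**Theorem 1.** *Fix an analytic trade-off and suppose Assumption 1 holds.*

*(i) For every $\vartheta>0$ there is a constant $C$, depending only on $\vartheta$ and the trade-off, with the following property. For every instance, every $N\ge2$ and every $D$, all prices $\lambda$ outside a set of Lebesgue measure at most $\vartheta$ satisfy*

$$\sup_{\mu\in\Lambda}\mathcal E_\mu(CN,D)\le C\big(\mathcal E_\lambda(N,D)+\varepsilon_N\big).\tag{2}$$

*(ii) For every instance and all $\alpha,\beta>0$, the set of prices at which $\mathcal E_\lambda(N,D)=O(N^{-\alpha}+D^{-\beta})$ as $N,D\to\infty$ is saturated. So is the set at which $\mathcal E_\lambda(N)=O(N^{-\alpha})$.*

*(iii) Every saturated set is the common zero set of a family of analytic functions, so it is either $\Lambda$ or null. If $k=1$, it is either $\Lambda$ or has at most $M$ points, where $M$ depends only on the trade-off. Consequently $\alpha(\lambda)=\min_\Lambda\alpha$ for almost every $\lambda$, and for all but $M$ prices if $k=1$.*

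*(iv) Conversely, for every saturated $S$ and every $\alpha>0$, there is an instance with $\{\lambda:\mathcal E_\lambda(N)=O(N^{-\alpha})\}=S$.*

**Interpretation.** Part (i) says that a typical point of the PF is as hard to learn as the hardest point. It holds at each finite scale and does not presuppose a power law.

Applied to Proposition 1(b), it addresses the assumption in [1] that excess loss does not depend on the tilt. For the best networks of each size, that assumption is true for most tilts, up to $\varepsilon_N$ and constant factors in size and excess. Parts (ii) and (iv) show that saturation is the only constraint on where a given law in $N$ can hold.

**Key proof intuition.** If two types receive the same optimal output at enough prices, analytic continuation forces them to receive the same output at all prices. We need a quantitative form of this fact. A Łojasiewicz inequality would give (1) with a fractional power on the right, which would change the exponent.

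We instead show that the difference of outputs at $\mu$ lies in the *ideal* generated by the differences at the $\lambda_i$. This gives (1) with power one, and Lemma 1 turns it into a statement about networks. For the converse, we hide incompressible bits in pairs of types that $\mu$ separates much better than $S$ does.

### 4.3 The exponent for cross-entropy and demographic parity

For the metrics of [1] we can name the exponent. Let $\mathcal E_Y=\mathcal E_0$ be the ordinary excess loss. Define $\mathcal E_A$ in the same way from the error

$$\mathbb E\big[V(\eta(X))\,(g(X)-s(X))^2\big].$$

This is a squared error for predicting the attribute, weighted by the uncertainty of the label. Let $\alpha_Y$ and $\alpha_A$ be the exponents of $\mathcal E_Y(N)$ and $\mathcal E_A(N)$, and put

$$\lambda_c=\min(\rho,1-\rho),\qquad\chi=\mathbb E[V(\eta)s^2].$$

**Theorem 2.** *Let $\Lambda\ni0$ be a compact interval. Suppose that either $\Lambda\subset(-\lambda_c,\lambda_c)$, or $\eta\in[\eta_0,1-\eta_0]$ almost surely with $\eta_0>0$. Under Assumption 1, for all $N\ge2$, all $D$, and all $\lambda$ and $\lambda_1\ne\lambda_2$ in $\Lambda$,*

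$$\mathcal E_\lambda(CN,D)\le C\big(\mathcal E_Y(N,D)+\lambda^2\mathcal E_A(N,D)+\varepsilon_N\big),\tag{3}$$

$$\mathcal E_Y(CN,D)+\mathcal E_A(CN,D)\le\frac{C}{(\lambda_1-\lambda_2)^2}\big(\mathcal E_{\lambda_1}(N,D)+\mathcal E_{\lambda_2}(N,D)+\varepsilon_N\big).\tag{4}$$

*Here $C$ depends only on $\Lambda$, $\rho$ and, in the second case, $\eta_0$. In particular,*

$$\alpha(\lambda)=\min(\alpha_Y,\alpha_A)\quad\text{for all but at most one }\lambda\in\Lambda.$$

*If $\chi>0$, $\lambda\ge0$ and $\Delta_\lambda\ge0$, then $F_N(\Delta_\lambda)-F_\infty(\Delta_\lambda)$ also has exponent $\alpha(\lambda)$.*

**Interpretation.** A law that holds at two prices holds throughout $\Lambda$. If the model may read $A$, then $\mathcal E_A(N)=0$ and the common exponent is the ordinary one, as [1] posit. If it may not, the common exponent can be much smaller.

Inequality (4) also says that inferring the attribute cannot be avoided. The outputs of nearly optimal models at two distinct prices yield a nearly optimal predictor of $A$ wherever the label is uncertain.

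## 5 Applying the Scaling Law to the LDA Requirement

Theorems 1 and 2 determine rates, but an audit also needs constants. These can be found exactly in the region where a model trained only for loss would be contested.

**Theorem 3.** *Consider any distribution with $\Delta_0>0$ and $\chi>0$. Suppose $\mathcal E_Y(N)=(1+o(1))BN^{-\alpha}$ with $B,\alpha>0$. As $N\to\infty$ and $\Delta\to\Delta_0$, at any relative rate,*

$$F_N(\Delta)-\mathcal L(\eta)=(1+o(1))\left(BN^{-\alpha}+\frac{(\Delta_0-\Delta)_+^2}{2\chi}\right).\tag{5}$$

In this region, the vertical shift proposed in [1] is thus asymptotically correct, however slowly the attribute is learned.

**Corollary 1.** *Under the conditions of Theorem 3, let the contested model $f^*_N$ have size $N$ and excess loss $(\gamma+o(1))BN^{-\alpha}$, with $\gamma\ge1$. Fix $\kappa>0$ with $\kappa^{-\alpha}<\gamma$. Let $\delta_N$ be the supremum of the gap reductions achieved at no higher loss by networks of size at most $\kappa N$. Then*

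$$\delta_N=\Gamma(f^*_N)-\Delta_0+\big(\sqrt{\gamma-\kappa^{-\alpha}}+o(1)\big)\sqrt{2\chi B}\,N^{-\alpha/2},$$

*and $|\Gamma(f^*_N)-\Delta_0|\le(\sqrt{\gamma-1}+o(1))\sqrt{2\chi B}\,N^{-\alpha/2}$.*

For a contested model that is loss-optimal for its size, and $\kappa>1$, this becomes

$$\delta_N\sim\sqrt{2\chi B(1-\kappa^{-\alpha})}\;N^{-\alpha/2}.$$

**Procedure.** Given a data subsample and the contested model's size and loss, a claimant can proceed as follows.

1. Fit the ordinary scaling law for the loss, and use it to compute $\gamma$.
2. Train one small model $\hat\eta$ for the label and one small model $\hat s$ for the attribute, with $\hat s$ clipped to the range of $s$. Estimate $\chi$ by the held-out average of $V(\hat\eta)\hat s^2$.
3. Use Corollary 1 to bound the LDA margin at size $\kappa N$, or solve for the $\kappa$ that a desired margin requires.
4. For gaps far from $\Delta_0$, also fit the attribute law, and take the exponent from Theorem 2 where it applies.

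**Note on implementation.** The bias in Step 2 is at most a constant times $\mathbb E|\hat\eta-\eta|+\mathbb E|\hat s-s|$. Neither it nor the sampling error grows with the size of the contested model. Step 1 remains an extrapolation, since we assume the ordinary law and do not derive it. Step 4 gives a rate and is not a numerical certificate.

## 6 Stress Tests

Two constructions show that neither qualification in Theorem 2 can be removed.

**Proposition 2.** *Fix $\rho\in(0,1)$, $0<\alpha_1<\alpha_2<\infty$ and $0<\bar\lambda<1$. Each of the following occurs for some distribution with $P(A=1)=\rho$, $\chi>0$, and $\Delta_\lambda>0$ on $[0,\bar\lambda]$.*

*(a) For any prescribed $\lambda_0\in[0,\lambda_c)$: $\alpha(\lambda_0)=\alpha_2$, and $\alpha(\lambda)=\alpha_1$ for all $\lambda\ne\lambda_0$.*

*(b) For any prescribed $\lambda_0\ge\lambda_c$: $\alpha(\lambda)=\alpha_2$ on $[0,\lambda_0]$, and $\alpha(\lambda)=\alpha_1$ for all $\lambda>\lambda_0$.*

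Part (a) with $\lambda_0=0$ realizes the phenomenon of Section 2.2. In part (b), a law holds on an interval and then stops. The reason is that above $\lambda_c$ it can pay to lower the score of an applicant who is certain to succeed, or to raise that of one who is certain to fail. The optimal score then has a kink in $\lambda$.

## 7 Background and Related Work

**Scaling laws.** Power laws for loss are well documented [2, 3]. In multilingual translation, Fernandes et al. [4] observed that the mixture weights change the prefactor and leave the exponent unchanged. Cen et al. [1] brought scaling laws to the LDA question. We know of no earlier result that constrains exponents along a PF for every distribution.

**Optimal fair classifiers.** Menon and Williamson [5] showed that the optimal attribute-blind classifier depends on the conditional probabilities of both the label and the attribute. The formula for $\phi_\lambda$ in Lemma A.1 is due to Wei, Ramamurthy and Calmon [6]. Lohaus et al. [7] found experimentally that fair networks encode the protected attribute.

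**Rates for trade-offs.** The closest work to Theorem 2 is by Hou and Zhang [8]. They prove minimax bounds for fair misclassification risk and identify a cost of attribute-blindness that comes from estimating the attribute. Wegel et al. [9] learn multi-objective trade-offs from single-task predictors under Bregman losses. Inequality (3) is a plug-in bound in the same spirit as these works. Inequality (4) and Theorem 1 run in the other direction, from points of the PF to everything else. They also hold for each distribution separately, which is what an audit of one task needs.

**Tools.** Lemma A.3 applies the classical method of Bautin ideals [10, 11]. Related finiteness arguments appear in identifiability [12] and in Hölder stability for analytic inverse problems [13]. Our contribution is its use in comparing learning problems, including those with unbounded cross-entropy. The memorization in Lemma A.4 is standard bit extraction [14]. The proof of Theorem 3 uses an idea of Błasiok et al. [15]: a nearly optimal network cannot be much improved by adding a small one.

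## 8 Conclusion, Limitations, and Future Work

For analytic trade-offs, almost all points of a PF share a scaling exponent, whatever the data distribution. For cross-entropy and demographic parity at moderate prices or with noisy labels, two ordinary prediction problems determine that exponent. Several limitations remain.

1. The constants in Theorem 1 come from compactness and are not explicit.
2. We compare the best models in a family closed under merging, with unrestricted weights and step units. We make no claim about one fixed optimizer on one fixed architecture.
3. Theorem 1(iv), Theorem 3 and Proposition 2 concern model size only. Theorem 3 is asymptotic, and we have run no experiments.
4. Fairness is measured on scores, as in [1]. Thresholded decisions are not covered.

## A Helpful Lemmas

The positive constants $c$ and $C$ may change from line to line. Put $G(x,y)=x\log(x/y)-x+y$, so that $\mathrm{KL}(\phi\|f)=G(\phi,f)+G(1-\phi,1-f)$. Let

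$$\mathrm{Hel}^2(\phi,f)=(\sqrt\phi-\sqrt f)^2+(\sqrt{1-\phi}-\sqrt{1-f})^2.$$

We use three elementary facts.

- **(F1)** $G(x,y)\ge(\sqrt x-\sqrt y)^2$. If $x\le Ty$, then $G(x,y)\le C_T(\sqrt x-\sqrt y)^2$.
- **(F2)** For $\psi,v\in[0,\pi/2]$, $\mathrm{Hel}^2(\sin^2\psi,\sin^2v)=2-2\cos(\psi-v)\asymp(\psi-v)^2$.
- **(F3)** $\mathrm{KL}(\phi\|\sigma(u))$ has first derivative $\sigma(u)-\phi$ and second derivative $V(\sigma(u))$ in $u$. Clipping $u$ to $[-b,b]$ raises it by at most $e^{-b}$.

**Lemma A.1.** *Let $(\eta,t)$ range over a compact subset of $[0,1]\times\mathbb R$, each point of which has $|t|<1$ or $0<\eta<1$. Put*

$$\nu=\sqrt{(1+t)^2(1-\eta)+(1-t)^2\eta},\qquad a_1=\frac{1+t+\nu}2,\qquad a_0=\frac{1-t+\nu}2,\qquad\phi=\frac\eta{a_1}.$$

*Then $\nu,a_0,a_1$ are positive and analytic near this set, and*

$$\eta=\phi+tV(\phi),\qquad1-\eta=a_0(1-\phi),\qquad\nu=1+t(1-2\phi),\tag{6}$$

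$$\ell(\eta,f)+tf-\ell(\eta,\phi)-t\phi=a_1G(\phi,f)+a_0G(1-\phi,1-f).\tag{7}$$

*Proof.* Positivity is clear if $|t|<1$. Otherwise $\nu^2$ lies strictly between $(1+t)^2$ and $(1-t)^2$, so $\nu>|t|-1\ge0$, which again gives positivity.

Since $(1+t)^2-\nu^2=4t\eta$, we have $2t\phi=1+t-\nu$. Hence $a_1=1+t(1-\phi)$ and $a_0=1-t\phi$, and (6) follows. Expanding the right side of (7) and using $a_1-a_0=t$ gives the left side. ∎

**Lemma A.2.** *Suppose $\phi,\phi_1\in[0,1]$ are within a factor $K\ge1$ of each other, as are $1-\phi$ and $1-\phi_1$. Let $f_1\in(0,1)$ and $p\in[0,1]$. Let $f$ be the point of $[\frac{f_1}{2K},\,1-\frac{1-f_1}{2K}]$ closest to $p$. Then*

$$\mathrm{KL}(\phi\|f)\le C_K\big(\mathrm{Hel}^2(\phi,p)+\mathrm{KL}(\phi_1\|f_1)\big).$$

*Proof.* We first bound $\mathrm{Hel}^2(\phi,f)$. If $f$ lies between $\phi$ and $p$, it is at most $\mathrm{Hel}^2(\phi,p)$. Otherwise $\phi$ is outside the interval and $f$ is the nearer endpoint. By symmetry assume $\phi<f=f_1/(2K)$. Then $\phi_1<f_1/2$, and by (F1),

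$$\mathrm{Hel}^2(\phi,f)\le2f\le f_1\le C(\sqrt{f_1}-\sqrt{\phi_1})^2\le C\,\mathrm{KL}(\phi_1\|f_1).$$

If $\phi\le8K^2f$, then (F1) gives $G(\phi,f)\le C\,\mathrm{Hel}^2(\phi,f)$. If not, then $\phi_1>4f_1$, and

$$G(\phi,f)\le\phi\log\frac\phi f\le K\phi_1\log\frac{2K^2\phi_1}{f_1}\le C\phi_1\Big(\log\frac{\phi_1}{f_1}-1\Big)\le C\,G(\phi_1,f_1).$$

The term $G(1-\phi,1-f)$ is bounded in the same way. ∎

**Lemma A.3.** *For an analytic trade-off:*

*(a) A set $S$ controls every $\mu$ that is a zero of all the analytic functions on $\Lambda$ that vanish on $S$.*

*(b) For each $\vartheta>0$ there are $m$ and $L$ such that every subset of $\Lambda$ of outer measure greater than $\vartheta$ contains $\lambda_1,\dots,\lambda_m$ satisfying (1) for all $\mu$.*

*(c) If $k=1$, there is $M$ such that any $M+1$ distinct prices control every price.*

*Proof.* For $\xi=(z,z')$, put $\Phi(\lambda,\xi)=\Psi_\lambda(z)-\Psi_\lambda(z')$. We may assume that $\Phi$ is not identically zero on $\Lambda\times Z^2$. It extends holomorphically to the product of a convex complex neighborhood $\Omega$ of $\Lambda$ and a complex neighborhood of $Z^2$.

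The ring $\mathcal O$ of holomorphic germs at a point is Noetherian and local, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, every ideal satisfies $I=\bigcap_j(I+\mathfrak m^j)$.

*Part (a).* Take germs at $\xi_0\in Z^2$, and let $I$ be generated by the components of $\Phi(\lambda,\cdot)$ for $\lambda\in S$. Consider the class of a component of $\Phi(\lambda,\cdot)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^j)$. It is a linear function of finitely many Taylor coefficients, so it is holomorphic in $\lambda\in\Omega$.

This class vanishes on $S$, and hence at $\mu$. By Krull's theorem the components of $\Phi(\mu,\cdot)$ lie in $I$. This gives (1) near $\xi_0$, and compactness of $Z^2$ gives it everywhere.

*A compact family.* Now take $S=\Lambda$. The classes above vanish on $\Lambda$, hence on $\Omega$. So every $\lambda$-derivative of $\Phi$ at any $\mu_0\in\Omega$ has its components in $I$.

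Let $\mathcal O'$ be the ring of germs at $(\mu_0,\xi_0)$, with maximal ideal $\mathfrak n$. Taylor expansion in $\lambda$ puts the components of $\Phi$ in $I\mathcal O'+\mathfrak n^j$ for every $j$, and thus in $I\mathcal O'$. Fix a convex open $\Omega_1\supset\Lambda$ with compact closure in $\Omega$. By compactness there are finitely many $\mu_i\in\Lambda$ such that

$$\sup_{\lambda\in\Omega_1}|\Phi(\lambda,\xi)|\le C\,e(\xi)\quad\text{for }\xi\in Z^2,\qquad\text{where }e(\xi)=\sum_i|\Phi(\mu_i,\xi)|.$$

Let $\mathcal H$ be the closure of $\{\Phi(\cdot,\xi)/e(\xi):e(\xi)>0\}$ under locally uniform convergence on $\Omega_1$. It is compact by Montel's theorem. Every $h\in\mathcal H$ has $|h|\le C$ and $\sum_i|h(\mu_i)|=1$, so $h\not\equiv0$. To prove (1) for all $\mu$, it now suffices to bound $\sum_i|h(\lambda_i)|$ away from zero on $\mathcal H$.

*Part (b).* Each $h\in\mathcal H$ has a null zero set in $\Lambda$. Choose $\tau_h>0$ so that $\{|h|\le2\tau_h\}$ has measure less than $\vartheta$. Cover $\mathcal H$ by finitely many balls, in the supremum norm on $\Lambda$, with centers $h_i$ and radii $\tau_{h_i}$. The given set contains a point $\lambda_i$ with $|h_i(\lambda_i)|>2\tau_{h_i}$. Then $\sum_i|h(\lambda_i)|\ge\min_i\tau_{h_i}$ on $\mathcal H$.

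*Part (c).* Given $h\in\mathcal H$, choose a nonzero component and a contour around $\Lambda$ that avoids its zeros. Rouché's theorem bounds the number of zeros in $\Lambda$ of all members of $\mathcal H$ near $h$. Compactness gives a uniform bound $M$. For $M+1$ distinct prices, $\sum_i|h(\lambda_i)|$ is therefore positive and continuous on the compact set $\mathcal H$. ∎

**Lemma A.4.** *Let $I_j=\{4^j,\dots,2\cdot4^j-1\}$ for $j\ge1$. There are bits $\omega(x)$, for $x\in\bigcup_jI_j$, with the following properties.*

*(a) For large $j$, every network of size at most $c2^j$ that ends in a step unit disagrees with $\omega$ on at least a quarter of $I_j$.*

*(b) For every $J$, a network of size $O(2^J)$ can output any prescribed function of $(j,\omega(x))$ on the blocks $j\le J$, any prescribed function of $j$ on the blocks $J<j\le2J$, and a prescribed constant on later blocks.*

*Proof.* (a) A class with $N$ real parameters that is evaluated by $T$ arithmetic operations and comparisons has VC dimension $O(NT)$ [16]. So each of the $N^{O(N)}$ architectures of size at most $N$ has VC dimension $O(N^2)$. For $N=c2^j$ with $c$ small and $j$ large, Sauer's lemma leaves at most $2^{|I_j|/10}$ patterns on $I_j$ in total. A Hamming ball of radius $|I_j|/4$ has at most $2^{0.82|I_j|}$ points, so some pattern lies outside all the balls around them.

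(b) Let $Q=2^{J+1}$, and extend $\omega$ by zero. For an integer $0\le x<Q^2$, the steps $\mathbf 1[x\ge iQ]$ give, by linear combination, $i=\lfloor x/Q\rfloor$ and the number whose binary digits are $\omega(iQ),\dots,\omega(iQ+Q-1)$. Extract these digits by $Q$ rounds of doubling and removing the leading digit, and select the one in position $x-iQ$. This uses $O(Q)$ weights. The block indicators and prescribed values use $O(J)$ more. ∎

## B Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* (a) Take the type $(\theta,s)$, where $\eta=\sin^2\theta$ with $\theta\in[0,\pi/2]$ and $s=\mathbb E[w\mid X]\in W$. In the second case restrict $\theta$ accordingly. Apply Lemma A.1 with $t=\lambda\cdot s$, and put

$$\Psi=\arg(\sqrt{a_1}\cos\theta+i\sqrt{a_0}\sin\theta).$$

This is analytic, and $\sin^2\Psi=\phi$ by (6). Since $a_0$ and $a_1$ are bounded above and below, (6) and (7) give (E).

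(b) Let $\sin^2\theta$ be the untilted probability, and take the type $(\theta,a)\in[0,\pi/2]\times[0,1]$. Then (E) holds with $\Psi=\arg(\cos\theta+ie^{-\zeta a/2}\sin\theta)$.

(c) The minimizer is unique, and its log-odds $\Psi$ are analytic by the implicit function theorem. Taylor's theorem and compactness give two-sided quadratic bounds on a ball of fixed radius around $\Psi$. Outside this ball, convexity in $f$ bounds the regret below by its minimum on the boundary. Continuity bounds it above on $U$. This gives (Q). ∎

*Proof of Lemma 1.* If $m=0$, then $\Psi_\mu$ is constant and a constant head works. Assume $m\ge1$.

**Step 1: Reducing to circuits.** A network can clip a real input, extract $O(b)$ binary digits, simulate a Boolean circuit with $O(1)$ weights per gate, and assemble a real output from digits. It therefore suffices to describe a computation that takes time $b^{O(1)}$ and uses $b^{O(1)}$ stored bits.

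**Step 2: Finding a consistent type.** Given bounded $O(b)$-bit vectors $v_1,\dots,v_m$, we compute $\hat z\in Z$ that minimizes $\max_i|\Psi_{\lambda_i}(\hat z)-v_i|_\infty$ to within $C2^{-b}$.

Rescale $Z$ to a unit cube. Since $\Psi$ is bounded and holomorphic on a fixed complex neighborhood, $Z$ splits into a fixed number of subcubes on which its Taylor series converge geometrically. On each subcube, every $\Psi_\lambda$ is within $2^{-b}$ of a polynomial of degree $O(b)$ with $O(b)$-bit coefficients.

For a fixed number of variables, solvability of a system of real polynomial inequalities can be decided in time polynomial in their number, degree and bit length [17]. Bisection on the residual, followed by bisection on the coordinates, thus finds $\hat z$. The same approximations give a vector $v$ within $C2^{-b}$ of $\Psi_\mu(\hat z)$.

For any true type $z$, let $e=\max_i|\Psi_{\lambda_i}(z)-v_i|$. The triangle inequality and (1) give

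$$d_{\lambda_i}(z,\hat z)\le C(e+2^{-b}),\qquad|v-\Psi_\mu(z)|\le CL(e+2^{-b}).\tag{8}$$

**Step 3: Case (Q).** Let $v_i$ be $u_i$ clipped to $U$ and rounded. The lower bound in (Q) gives

$$e^2\le C\Big(\sum_iR_{\lambda_i}(z,u_i)+2^{-b}\Big).\tag{9}$$

Output $v$ clipped to $U$. The claim follows from (8), (9) and the upper bound in (Q).

**Step 4: Case (E).** Clip each $u_i$ to $[-b,b]$ and round it. By (F3), this raises its KL divergence by at most $C2^{-b}$. Let $f_i$ be the resulting score, and let $v_i$ approximate $\arcsin\sqrt{f_i}$ to within $2^{-b}$. Then (F1) and (F2) give (9).

Clip $v$ to $[0,\pi/2]$ and put $p=\sin^2v$. By (8) and (F2), $\mathrm{Hel}^2(\phi_\mu,p)\le CL^2(e^2+2^{-b})$. Form $f$ from $p$ and $f_1$ as in Lemma A.2, with $\phi=\phi_\mu$ and $\phi_1=\phi_{\lambda_1}$. That lemma gives the required bound on $\mathrm{KL}(\phi_\mu\|f)$.

Both $f$ and $1-f$ are at least $ce^{-b}$, so the log-odds of $f$ can be computed to within $2^{-b}$ in time $b^{O(1)}$. Output this number and apply (F3). ∎

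## C Proof of Theorem 1

Take $b=2+\lceil(\log N)^2/\log2\rceil$ in Lemma 1. The head has size $O(N)$, and $2^{-b}\le\varepsilon_N$. Apply it to nearly optimal procedures at the prices $\lambda_i$ and take expectations. By Assumption 1, (1) implies

$$\mathcal E_\mu(C_1N,D)\le C_1L^2\Big(\sum_i\mathcal E_{\lambda_i}(N,D)+\varepsilon_N\Big),\tag{10}$$

where $C_1$ depends only on the trade-off and $m$.

**Part (i).** Take $m\ge1$ and $L$ from Lemma A.3(b), and let $C=mC_1L^2$. Suppose the prices violating (2) have outer measure greater than $\vartheta$. Then we can choose the $\lambda_i$ among them so that (10) holds for all $\mu$. But (10) implies (2) at the $\lambda_i$ with the largest $\mathcal E_{\lambda_i}(N,D)$, a contradiction.

**Part (ii).** Multiplying $N$ by a constant changes each law by at most a constant factor, and $\varepsilon_N=O(N^{-\alpha})$. By (10) and monotonicity in $N$, a law that holds on $S$ holds at every price that $S$ controls.

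**Part (iii).** The claims about saturated sets follow from Lemma A.3(a) and (c). For each rational $a>\inf_\Lambda\alpha$, the set where $\mathcal E_\lambda(N)=O(N^{-a})$ is saturated and differs from $\Lambda$. These sets are nested and cover $\{\lambda:\alpha(\lambda)>\inf_\Lambda\alpha\}$. Their union is null, and it has at most $M$ points if $k=1$.

**Part (iv).** We proceed in three steps.

*Step 1: The instance.* The ring of germs of real-analytic functions along a compact box is Noetherian [18]. Apply this to the ideal generated along $Z^2$ by the components of $\Phi(\lambda,\cdot)$, $\lambda\in S$. We obtain a finite $S_0\subset S$ such that

$$d_\lambda\le C_\lambda\bar d\quad\text{for every }\lambda\in S,\qquad\text{where }\bar d=\sum_{\lambda'\in S_0}d_{\lambda'}.$$

Choose pairs $\xi_j=(z_j,z_j')$ so that each point of a countable dense subset of $Z^2$ occurs infinitely often. Give $x\in I_j$ the type $z_j$ or $z_j'$ according to $\omega(x)$. Spread the mass

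$$p_j=\frac{c_0\,2^{-\alpha j}}{\max(\bar d(\xi_j)^2,\,2^{-\alpha j/2})}\le c_02^{-\alpha j/2}$$

uniformly over $I_j$, where $c_0$ normalizes the total.

*Step 2: The law holds at $\lambda\in S$.* Use Lemma A.4(b). On the blocks $j\le J$, prescribe outputs with regret at most $2^{-\alpha J}$.

On the blocks $J<j\le2J$, prescribe one output with regret at most $Cd_\lambda(\xi_j)^2+2^{-\alpha J}$ for both types. In case (Q), $\Psi_\lambda(z_j)$ works. In case (E), the clipped log-odds of the average of the two optimal scores works, by (F1)–(F3).

The remaining blocks have total mass $O(2^{-\alpha J})$, and a constant output has bounded regret there. Since $p_jd_\lambda(\xi_j)^2=O(2^{-\alpha j})$, the total regret is $O(2^{-\alpha J})$ at size $O(2^J)$.

*Step 3: The law fails at $\mu\notin S$.* One step unit decides whether an output $u$ is closer to $\Psi_\mu(z_j)$ or to $\Psi_\mu(z_j')$. In case (E), closeness is measured for $\arcsin\sqrt{\sigma(u)}$, which is monotone in $u$. A wrong decision means regret at least $c\,d_\mu(\xi_j)^2$. By Lemma A.4(a), for some $N_j\asymp2^j$ and all large $j$,

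$$\mathcal E_\mu(N_j)\ge c\,p_j\,d_\mu(\xi_j)^2.$$

Since $S$ is saturated, $S_0$ does not control $\mu$. So for each $L$ the open set $\{d_\mu>L\bar d\}$ is nonempty, and it contains a point $\xi$ of our dense subset. For all large $j$ with $\xi_j=\xi$, we get $N_j^\alpha\,\mathcal E_\mu(N_j)\ge cL^2$. As $L$ is arbitrary, $\mathcal E_\mu(N)$ is not $O(N^{-\alpha})$. ∎

## D Proof of Theorem 2

We use the types $z=(\theta,s)$ of Proposition 1(a), with $W=[-1/(1-\rho),1/\rho]$.

**Step 1: Derivatives.** By (6), $V(\eta)=a_0a_1V(\phi)\asymp V(\phi)$, and $d\eta=\nu\,d\phi+V(\phi)\,dt$. Substituting $\eta=\sin^2\theta$, $\phi=\sin^2\Psi$ and $t=\lambda s$ gives

$$\partial_\theta\Psi=\frac{\sqrt{a_0a_1}}\nu\asymp1,\qquad\partial_s\Psi=-\frac{\lambda\sqrt{V(\phi)}}{2\nu},\qquad\partial_\lambda\big(\lambda V(\phi_\lambda)\big)=\frac{V(\phi_\lambda)}\nu\asymp V(\eta).\tag{11}$$

These identities extend to $\eta\in\{0,1\}$ by continuity. For $z'=(\theta',s')$, changing $s$ first and then $\theta$ yields

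$$d_\lambda(z,z')\le C\big(|\theta'-\theta|+|\lambda|\sqrt{V(\eta)}\,|s'-s|\big).\tag{12}$$

**Step 2: Two prices determine the type.** Write $d=d_{\lambda_1}(z,z')+d_{\lambda_2}(z,z')$, $V=V(\eta)$ and $\tau=|\lambda_1-\lambda_2|$. We claim that

$$|\theta'-\theta|+\sqrt V\,|s'-s|\le Cd/\tau.\tag{13}$$

Let $\phi_i$ and $\phi_i'$ be the optimal scores of the two types at $\lambda_i$. Taylor's theorem for $\sin^2$ gives $|\phi_i'-\phi_i|\le C(\sqrt V\,d+d^2)$. Subtracting the first identity in (6) for the two types gives

$$\eta'-\eta-\lambda_iV(\phi_i)(s'-s)=\phi_i'-\phi_i+\lambda_is'\big(V(\phi_i')-V(\phi_i)\big)=O(\sqrt V\,d+d^2).$$

Subtract the cases $i=1,2$ and use the last part of (11). This gives

$$\tau V|s'-s|\le C(\sqrt V\,d+d^2).$$

If $d<\sqrt V$, it follows that $\sqrt V|s'-s|\le Cd/\tau$. If $d\ge\sqrt V$, the same bound holds because $s$, $s'$ and $\tau$ are bounded. Finally, (11) gives

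$$c|\theta'-\theta|\le|\Psi_{\lambda_1}(\theta',s')-\Psi_{\lambda_1}(\theta,s')|\le d+C\sqrt V|s'-s|,$$

which proves (13).

**Step 3: Proof of (4).** By (12) and (13), the two prices satisfy (1) for $\mu=0$ with $L=C/\tau$. So (10) bounds $\mathcal E_Y$. For $\mathcal E_A$, use the head of Lemma 1 but output the coordinate $\hat s$ of $\hat z$. Then (13), (8) and (9) give the required pointwise bound on $V(\eta)(\hat s-s)^2$.

**Step 4: Proof of (3).** Take a label model and an attribute model, and choose $b$ as in Appendix C. Clip and round the label model's output as in Step 4 of the proof of Lemma 1, obtaining a score $f_1$. Clip $\arcsin\sqrt{f_1}$ and the attribute model's output to $Z$ and round them, obtaining $(\hat\theta,\hat s)$.

Compute $v\in[0,\pi/2]$ within $C2^{-b}$ of $\Psi_\lambda(\hat\theta,\hat s)$. By (12), (F1) and (F2),

$$|v-\Psi_\lambda(z)|^2\le C\big(\mathrm{KL}(\eta\|f_1)+\lambda^2V(\eta)(\hat s-s)^2+2^{-b}\big).$$

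Finish as in that step, applying Lemma A.2 with $\phi_1=\eta$, and take expectations.

By (3), $\alpha(\lambda)\ge\min(\alpha_Y,\alpha_A)$ throughout $\Lambda$. By (4), this inequality cannot be strict at two prices.

**Step 5: From regret to the PF.** Suppose $\lambda\ge0$ and $\Delta_\lambda\ge0$. If $|\Gamma(f)|\le\Delta_\lambda$, then $\mathcal L(f)-\mathcal L(\phi_\lambda)$ is at least the regret of $f$. Hence $F_\infty(\Delta_\lambda)=\mathcal L(\phi_\lambda)$ and

$$F_N(\Delta_\lambda)-F_\infty(\Delta_\lambda)\ge\mathcal E_\lambda(N).$$

For the reverse bound, constants may depend on the distribution. Networks represent indicators of boxes, so they are dense in $L^2$. With (F3), this shows that $\mathcal E_\lambda(N)\to0$. Since $\chi>0$, it also gives a bounded network $\hat s$ with $\mathbb E[V(\phi_\lambda)s\hat s]>0$.

Let $g$ have small regret $e$, and put $f_\tau=\sigma(g-\tau\hat s)$. By (7) and Pinsker's inequality, $\mathbb E|f_0-\phi_\lambda|\le C\sqrt e$. Therefore $|\Gamma(f_0)-\Delta_\lambda|\le C\sqrt e$, and for small $\tau$,

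$$-\partial_\tau\Gamma(f_\tau)=\mathbb E[V(f_\tau)s\hat s]\ge c.$$

So $\Gamma(f_\tau)=\Delta_\lambda$ for some $|\tau|\le C\sqrt e$. By (7) and (F3), the regret of this $f_\tau$ is at most $C(e+|\tau|\sqrt e+\tau^2)\le Ce$, and it equals $\mathcal L(f_\tau)-\mathcal L(\phi_\lambda)$. Thus, for a fixed $N_0$ and all large $N$,

$$F_{N+N_0}(\Delta_\lambda)-F_\infty(\Delta_\lambda)\le C\,\mathcal E_\lambda(N).$$

The two exponents are therefore equal. ∎

## E Proofs of Theorem 3 and Corollary 1

Write $E_N=BN^{-\alpha}$, $e(f)=\mathcal L(f)-\mathcal L(\eta)$ and $y(f)=\Gamma(f)-\Delta_0$. Pinsker's inequality gives $\|f-\eta\|_2\le\sqrt{e(f)}$, so $|y(f)|\le C\sqrt{e(f)}$. Constants in $O(\cdot)$ depend only on $\rho$ and $\chi$.

**Step 1: Expansion.** Fix a small $\epsilon>0$ and a network $\hat s$ with values in $W$ and $\|\hat s-s\|_2\le\epsilon$. For $f=\sigma(g)$, put $f_\tau=\sigma(g-\tau\hat s)$. This adds a fixed number $N_0$ of weights. With $e=e(f)$ and $y=y(f)$,

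$$\mathbb E[(f-\eta)\hat s]=y+O(\epsilon\sqrt e).$$

Both $\mathbb E[V(f)\hat s^2]$ and $\mathbb E[V(f)s\hat s]$ equal $\chi+O(\epsilon+\sqrt e)$. For $\sqrt e\le\epsilon$ and $|\tau|\le\epsilon$, Taylor's theorem therefore gives

$$e(f_\tau)=e-\tau y+\tfrac12\chi\tau^2+O\big(\epsilon(e+\tau^2)\big),\qquad y(f_\tau)=y-\chi\tau+O(\epsilon|\tau|).\tag{14}$$

**Step 2: Lower bound.** Consider networks of size at most $N$ with $e\to0$ as $N\to\infty$. Taking $\tau=y/\chi$ in (14) gives

$$\mathcal E_Y(N+N_0)\le e-\frac{y^2}{2\chi}+O(\epsilon e).$$

Since $\mathcal E_Y(N+N_0)\sim E_N$ and $\epsilon$ is arbitrary,

$$e\ge(1-o(1))\Big(E_N+\frac{y^2}{2\chi}\Big).\tag{15}$$

Put $\delta=(\Delta_0-\Delta)_+$. A model with gap at most $\Delta$ has $y^2\ge\delta^2$, so (15) gives the lower bound in (5). Along subsequences on which $e$ stays away from zero, that bound is trivial.

**Step 3: Upper bound.** Choose $f$ of size at most $N-N_0$ with $e\sim E_N$. By (15), $y=o(\sqrt{E_N})$. By (14) and the intermediate value theorem, $y(f_\tau)=-\delta$ for some $\tau=(1+O(\epsilon))(y+\delta)/\chi$. This model has gap $\min(\Delta,\Delta_0)\in[0,\Delta]$, and (14) gives

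$$e(f_\tau)=E_N+\frac{\delta^2}{2\chi}+\big(O(\epsilon)+o(1)\big)(E_N+\delta^2).$$

Letting $\epsilon\to0$ proves (5).

**Step 4: The corollary.** For fixed $v>0$, (5) gives

$$F_{\kappa N}\big(\Delta_0-v\sqrt{2\chi E_N}\big)-\mathcal L(\eta)=(\kappa^{-\alpha}+v^2+o(1))E_N.$$

For large $N$, this is below $e(f_N^*)$ if $v^2<\gamma-\kappa^{-\alpha}$ and above it if $v^2>\gamma-\kappa^{-\alpha}$. Since $\Gamma(f_N^*)\to\Delta_0>0$, the formula for $\delta_N$ follows. The bound on $|\Gamma(f_N^*)-\Delta_0|$ is (15) applied to $f_N^*$. ∎

## F Proof of Proposition 2

Here we write types as $(\eta,s)\in[0,1]\times W$. Each is realized by taking $Y$ and $A$ conditionally independent, with $P(A=1\mid x)=\rho+\rho(1-\rho)s$.

**Step 1: The distribution.** Put mass proportional to $2^{-\alpha_1j}$ uniformly on $I_j$, and let $\omega(x)$ choose between a first pair of types, specified in Step 3. Put mass proportional to $2^{-\alpha_2j}$ uniformly on $-I_j$, and let $\omega(-x)$ choose between $(1/3,1)$ and $(2/3,1)$. This second pair has different optimal scores at every price, by (6), and it makes $\chi>0$.

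Give all these blocks a small total mass. Divide the rest between $x=1$, where $A=Y=1$, and $x=0$, where $A=Y=0$, so that $P(A=1)=\rho$. As the mass of the blocks tends to zero, $\Delta_\lambda$ converges uniformly in $\lambda\ge0$ to

$$\min(1,\rho/\lambda)-\max\big(0,1-(1-\rho)/\lambda\big),$$

read as $1$ at $\lambda=0$. This limit is positive on $[0,\bar\lambda]$.

**Step 2: The exponents.** The function $\ell(\eta,\cdot)$ has second derivative at least $1$. So at every price the pointwise regret of $f$ is at least $(f-\phi_\lambda)^2/2$.

Suppose the types of pair $i$ have different optimal scores. Thresholding a model at their midpoint and applying Lemma A.4(a) shows that this pair's blocks cost $\Omega(N^{-\alpha_i})$. Lemma A.4(b) gives the matching upper bound. If the optimal scores agree, a constant output makes the cost arbitrarily small, as it does at $x=0$ and $x=1$.

Thus $\alpha(\lambda)=\alpha_2$ when the first pair's optimal scores agree, and $\alpha(\lambda)=\alpha_1$ otherwise.

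**Step 3: The first pair.** For (a), take $(\frac12,0)$ and $(\frac12+\frac{\lambda_0}4,1)$. The first type always has optimal score $\frac12$. By (6), the second does exactly when $\lambda=\lambda_0$.

For (b) with $\rho\le\frac12$, take $(1,0)$ and $(1,1/\lambda_0)$. These are valid types because $\lambda_0\ge\rho$. Their optimal scores are $1$ and $\min(1,\lambda_0/\lambda)$. With $\rho>\frac12$, take $(0,0)$ and $(0,-1/\lambda_0)$, whose optimal scores are $0$ and $\max(0,1-\lambda_0/\lambda)$. In both cases, for $\lambda\ge0$, the two scores agree exactly when $\lambda\le\lambda_0$. ∎
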